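# Model Uncertainty for Gaussian Bayesian Networks: The Graphs on Which the Worst Case Is Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stress test for a Bayesian network asks how far a quantity of interest can move when the conditional distributions change within a Kullback–Leibler budget and the graph is kept. For a Gaussian baseline and a quadratic quantity of interest, one expects a Gaussian worst case. We determine exactly the directed acyclic graphs on which this holds for all dimensions of the vertices. They are described by two local conditions. They are also exactly the graphs on which Gaussians maximize entropy, and those on which structured variational inference for a Gaussian target returns a Gaussian. On these graphs the non-parametric index is an explicit one-dimensional minimization. On general graphs with $n$ scalar vertices and a bounded budget, a Gaussian stress test can be too optimistic by a factor of order $\sqrt n$. This order is sharp and occurs on trees of depth two. We also give an explicit four-dimensional Gaussian that is approximated better by a non-Gaussian Markov chain than by any Gaussian one.

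## 1. Introduction

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices, with a variable $X_v\in\mathbb R^{d_v}$, $d_v\ge1$, at each vertex. A Bayesian network on $G$ is a law with density

$$q(x)=\prod_{v\in V}q(x_v\mid x_{\pi_v}),$$

where $\pi_v$ is the set of parents of $v$. The factors are the conditional probability densities (CPDs). We write $\mathcal M_G$ for the set of these laws and $\mathcal G_G$ for its nondegenerate Gaussian members. In applications the graph often comes from physical knowledge, while the CPDs are linear Gaussian fits to limited data. One then wants to know how much a prediction depends on those fits.

**A. Model uncertainty on a fixed graph.** Birmpa, Feng, Katsoulakis and Rey-Bellet [3] measure the uncertainty in a quantity of interest (QoI) $f$ under a baseline $P$ by

$$I^\pm(f,P;\mathcal Q)=\underset{Q\in\mathcal Q}{\sup/\inf}\ \mathbb E_Q[f]-\mathbb E_P[f].$$

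They evaluate these indices when the ambiguity set $\mathcal Q$ is a full ball for the Kullback–Leibler (KL) divergence $R$, and when a single CPD varies. In the first case the optimizer generally has additional edges. They prove that for a Gaussian baseline and a linear QoI it is a Gaussian network on the original graph.

We keep the graph and let all CPDs vary together:

$$\mathcal D_G^\eta=\{Q\in\mathcal M_G:R(Q\|P)\le\eta\},\qquad \mathcal G_G^\eta=\mathcal D_G^\eta\cap\mathcal G_G .$$

The first set is infinite-dimensional and in general not convex. The second is what a parametric analysis explores. We compare them for quadratic QoIs, such as energies, squared errors and mixed second moments. Without the graph constraint, such QoIs have Gaussian worst cases. Any difference between the two indices is therefore caused by the graph.

**B. Mathematical results.** Let $\mathrm{ch}(v)$ be the set of children of $v$, and let $\mathrm{nb}(v)=\{v\}\cup\pi_v\cup\mathrm{ch}(v)$. Call an edge $a\to m$ *intransitive* if some child of $m$ is not a child of $a$.

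**Definition 1.1.** A DAG is *peelable* if:

- **(P1)** $\mathrm{nb}(a)\subset\mathrm{nb}(m)$ for every intransitive edge $a\to m$;
- **(P2)** $a$ and $a'$ are adjacent whenever $a\to m$ and $a'\to m$ are distinct intransitive edges.

Theorem 2.1 shows that the two indices always agree if and only if $G$ is peelable. Theorem 2.2 then gives the index explicitly: it is the formula of [3] with one additional term, built from principal minors. For arbitrary graphs with scalar vertices, Theorem 4.1 shows that the largest ratio between the two worst-case biases has order $1+\sqrt{n/(1+\eta)}$.

Transitive DAGs, which have no intransitive edges, are peelable. So is the DAG with edges $1\to3$, $2\to3$, $2\to4$, $3\to4$, which is not Markov equivalent to a transitive one. A Markov chain on three vertices is peelable, and one on four vertices is not.

**C. Model sensitivity and correctability.** Once some CPDs have been corrected and are trusted, only the others need to be stressed. Theorem 5.1 shows that Gaussian stress tests are exact for every choice of trusted components if and only if $G$ is transitive. On every other graph, two uncertain CPDs already produce an unbounded ratio.

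**D. Related work.** The indices of [3] rest on information inequalities such as those in [6]. Bounds that localize other divergences on a DAG appear in [4].

Gaussian extremality under independence constraints is studied in [1], and mean-field approximation of log-concave targets in [9]. The closest result we know is due to Sheng, Wu, Zhu, Chewi and Pooladian [12]. They show that the star-structured variational approximation of a Gaussian is Gaussian, compute it, and leave other graphs for future work. Our results show that stars are the only trees with this property and identify all DAGs that have it.

There is a parallel with decentralized control. Linear strategies are optimal under partially nested information [7] and can be suboptimal otherwise [13], even by an unbounded factor [10]. Theorem 5.1 is an analogue of those results, and our oscillating perturbations are smooth versions of the quantizing strategies in [10, 13]. Theorem 2.1 has a different boundary, because no part of the model is held fixed.

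Transitive DAG models are the lattice conditional independence models [2]. Zero patterns in Cholesky factors of covariance matrices, which appear in Lemma 2.4, are studied for undirected graphs in [8].

**E. Organization.** Section 2 states the main theorem and treats peelable graphs. Section 3 proves the converse. Section 4 determines the size of the gap, and Section 5 treats trusted components. Section 6 gives the four-variable example. Appendix A supplies two scalar constructions.

## 2. Model Uncertainty Indices on a Fixed Graph

**Notation.** A quadratic QoI is $f(x)=x^TAx+b^Tx+\text{const}$ with $A$ symmetric, and $\bar f=f-\mathbb E_P[f]$. Differential entropy is denoted by $h$, and the operator and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$. Gaussian laws are nondegenerate. A law has finite divergence from a Gaussian exactly when it has finite second moments and finite entropy.

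We use four standard facts.

**(F1)** Fix a topological order. Under $Q\in\mathcal M_G$, each variable is independent of its predecessors given its parents. In particular, it is independent of a non-parent predecessor given all its other predecessors.

**(F2)** For Gaussian $\gamma$, the Gaussians $Q$ with $R(Q\|\gamma)\le r$ form a compact set of nondegenerate laws. For Gaussians, a relation $Y\perp Y'\mid Z$ between linear statistics is the vanishing of a partial covariance. It therefore passes to limits of the law and of the statistics, provided the limiting $Z$ has invertible covariance. In particular $\mathcal G_G^\eta$ is compact.

**(F3)** If $Y$ is standard Gaussian and independent of $Z$ under $P$, then

$$R(Q\|P)\ge R(Q_Z\|P_Z)+\tfrac12\,\mathbb E_Q\big|\mathbb E_Q[Y\mid Z]\big|^2 .$$

This follows from data processing, the chain rule, and $R(\nu\|\mathcal N(0,I))\ge\frac12|\int y\,d\nu|^2$.

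**(F4)** (S-lemma [11].) Let $g_0,g_1$ be quadratic functions, with $g_1<0$ somewhere. If $g_0\le0$ on $\{g_1\le0\}$, then $g_0\le\lambda g_1$ everywhere for some $\lambda\ge0$.

**Theorem 2.1.** *For a DAG $G$ the following are equivalent.*

(a) *$G$ is peelable.*

(b) **Stress tests.** *For all dimensions $(d_v)$, all $P\in\mathcal G_G$, all quadratic $f$ and all $\eta>0$,*

$$I^\pm(f,P;\mathcal D_G^\eta)=I^\pm(f,P;\mathcal G_G^\eta).\tag{2.1}$$

(c) **Scalar stress tests.** *With scalar vertices, (2.1) holds for all $P,f,\eta$ on every induced subgraph of $G$, including $G$ itself.*

(d) **Variational inference.** *For all dimensions and every Gaussian $\gamma$, the infimum of $R(Q\|\gamma)$ over $\mathcal M_G$ is attained in $\mathcal G_G$.*

(e) **Maximum entropy.** *For all dimensions and every $Q\in\mathcal M_G$ with finite second moments and entropy, some $Q'\in\mathcal G_G$ has $\mathrm{Cov}(Q')\preceq\mathrm{Cov}(Q)$ and $h(Q')\ge h(Q)$.*

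Section 2.1 constructs, for peelable $G$, a *peeling order* $1,\dots,n$ of the vertices. It need not be topological. Let $D_s$ be the set of neighbors of $s$ that come later in this order. For a block matrix $K\succ0$ put

$$K^{(s)}=K_{ss}-K_{sD_s}K_{D_sD_s}^{-1}K_{D_ss},\qquad \delta_G(K)=\frac12\sum_{s=1}^n\log\det K^{(s)}-\frac12\log\det K .$$

**Theorem 2.2.** *Let $G$ be peelable.*

(a) **Projection.** *For $\gamma=\mathcal N(\nu,K^{-1})$, the minimum of $R(Q\|\gamma)$ over $\mathcal M_G$ is $\delta_G(K)$. The unique minimizer is $\mathcal N(\nu,LL^T)$, where*

$$L_{ss}=(K^{(s)})^{-1/2},\qquad L_{D_ss}=-K_{D_sD_s}^{-1}K_{D_ss}L_{ss},$$

*and all other blocks of $L$ vanish.*

(b) **Tightness.** *Let $P\in\mathcal G_G$ have covariance $\Sigma$, and let $f$ be quadratic. For every $\eta>0$,*

$$I^\pm(f,P;\mathcal D^\eta_G)=\pm\inf_{\substack{c>0\\ \Sigma^{-1}\mp2cA\succ0}}\frac1c\Big[\log\mathbb E_P\big[e^{\pm c\bar f}\big]-\delta_G(\Sigma^{-1}\mp2cA)+\eta\Big].\tag{2.2}$$

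*Both indices are attained by Gaussian networks on $G$.*

Without $\delta_G$, formula (2.2) is the index of [3, Theorem 2.1]. For example, take two independent standard Gaussians, no edge, and $f=x_1x_2$. Then (2.2) gives $I^+=\eta$, while the unconstrained index is asymptotic to $\sqrt{2\eta}$ as $\eta\to0$.

### 2.1. Peeling orders

**Lemma 2.3.** *A nonempty peelable DAG has a vertex $s$ such that*

1. *$\pi_s\cup\{s\}$ is a clique and contains the parents of all its members;*
2. *$\mathrm{nb}(s)$ contains the children of all its members.*

*Proof.* Number the vertices topologically and put $\Phi(v)=\sum_{w\in\mathrm{ch}(v)}2^w$. Consider an edge $a\to m$.

If it is not intransitive, then $\mathrm{ch}(m)\subsetneq\mathrm{ch}(a)$, so $\Phi(a)>\Phi(m)$. If it is intransitive, then by (P1) every child $w>m$ of $a$ is a child of $m$. Moreover $m$ has a further child $t>m$, and $2^t>\sum_{w\le m}2^w$. Hence $\Phi(m)>\Phi(a)$.

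Let $s$ maximize $\Phi$. Then every edge into $s$ is intransitive, and no edge out of $s$ is. By (P2), $\pi_s$ is a clique. By (P1), all neighbors of a parent of $s$ lie in $\mathrm{nb}(s)$. A parent of a parent precedes $s$, so it lies in $\pi_s$. Finally, children of children of $s$ are children of $s$. ∎

Conditions (P1) and (P2) pass to induced subgraphs. We can therefore delete a vertex with properties 1 and 2 and repeat. A *peeling order* is the resulting order of deletion. For the rest of Section 2, vertices are numbered in such an order.

Let $\mathcal L$ be the set of block matrices with invertible diagonal blocks and with $L_{ts}=0$ for $t\notin\{s\}\cup D_s$.

**Lemma 2.4.** *Let $G$ be peelable.*

1. *If $Q\in\mathcal M_G$, $t>s$ and $t\notin D_s$, then $X_t\perp X_s\mid X_{<s}$ under $Q$.*
2. *$\mathcal N(\mu,LL^T)\in\mathcal G_G$ for all $\mu$ and all $L\in\mathcal L$.*

*Proof.* We use induction on $n$. Put $C=\pi_1\cup\{1\}$ and $U=V\setminus\mathrm{nb}(1)$. By property 1, the members of $\mathcal M_G$ are the densities

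$$q_C(x_C)\prod_{v\notin C}q(x_v\mid x_{\pi_v})$$

with $q_C$ an arbitrary density. The same description holds for $G-1$, with $C\setminus\{1\}$ in place of $C$.

The sets $C$ and $U$ are disjoint, and both are closed under taking parents. Hence $X_1\perp X_U$. The conditional law of the other variables given $X_1$ lies in $\mathcal M_{G-1}$, so the first claim follows by induction.

For the second claim we may take $\mu=0$. Write $X_v=Y_v+L_{v1}L_{11}^{-1}X_1$ for $v>1$. Here $Y$ is independent of $X_1$, and its law lies in $\mathcal G_{G-1}$ by induction. Substitute this relation into the factorization of the density of $Y$. The factor of $v\notin C$ involves $x_1$ only if $v$ or one of its parents lies in $\mathrm{nb}(1)$. By property 2 we then have $v\in\mathrm{nb}(1)\setminus C=\mathrm{ch}(1)$. So the density of $X$ factorizes over $G$. ∎

### 2.2. Proof of Theorem 2.2

**Step 1: Maximum entropy.** Let $Q\in\mathcal M_G$ have mean $\mu$, finite second moments and finite entropy. Define

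$$\Delta_s=\mathbb E_Q[X\mid X_{\le s}]-\mathbb E_Q[X\mid X_{<s}],\qquad M_s=\mathbb E_Q[\Delta_s\Delta_s^T].$$

Then $X=\mu+\sum_s\Delta_s$ and $\mathrm{Cov}(Q)=\sum_sM_s$. By Lemma 2.4, $\Delta_s$ is supported on $\{s\}\cup D_s$. Its block at $s$ is the innovation $X_s-\mathbb E_Q[X_s\mid X_{<s}]$, whose covariance $(M_s)_{ss}$ is positive definite. Therefore

$$h(Q)=\sum_sh(X_s\mid X_{<s})\le\mathcal H:=\frac12\sum_{s=1}^n\log\det\big(2\pi e\,(M_s)_{ss}\big).\tag{2.3}$$

Equality holds exactly when each innovation is Gaussian and independent of the earlier variables.

Let $L$ have block columns $L_s=(M_s)_{\cdot s}(M_s)_{ss}^{-1/2}$. Then $L\in\mathcal L$, and $L_sL_s^T\preceq M_s$ by Schur complementation. Hence

$$LL^T\preceq\sum_{s=1}^nM_s,\qquad h\big(\mathcal N(0,LL^T)\big)=\mathcal H.\tag{2.4}$$

With Lemma 2.4, this proves property (e) of Theorem 2.1 for peelable $G$.

**Step 2: Projection.** Take $\nu=0$. Then

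$$R(Q\|\gamma)=\tfrac12\mu^TK\mu+\tfrac12\sum_s\mathrm{tr}(KM_s)-h(Q)+\tfrac12\log\det(2\pi K^{-1}).$$

Completing the square gives $\mathrm{tr}(KM_s)\ge\mathrm{tr}(K^{(s)}(M_s)_{ss})$, with equality exactly when

$$(\Delta_s)_{D_s}=-K_{D_sD_s}^{-1}K_{D_ss}(\Delta_s)_s .$$

Also $\mathrm{tr}(K^{(s)}M)-\log\det M\ge d_s+\log\det K^{(s)}$ for $M\succ0$, with equality only at $M=(K^{(s)})^{-1}$. Together with (2.3), these give $R(Q\|\gamma)\ge\delta_G(K)$. The equality conditions, with $\mu=0$, describe exactly the law in part (a).

**Step 3: A convex relaxation is exact.** Translate so that $P=\mathcal N(0,\Sigma)$. Call $(\mu,M_0,M_1,\dots,M_n)$ *admissible* if $M_0\succeq\mu\mu^T$ and, for $s\ge1$, the matrix $M_s\succeq0$ is supported on $\{s\}\cup D_s$ and has $(M_s)_{ss}\succ0$. Admissible tuples form a convex set. With $M=\sum_{s=0}^nM_s$, put

$$\mathcal F=\mathrm{tr}\big(A(M-\Sigma)\big)+b^T\mu,\qquad \mathcal R=\tfrac12\mathrm{tr}(\Sigma^{-1}M)-\mathcal H+\tfrac12\log\det(2\pi\Sigma).$$

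The function $\mathcal F$ is affine and $\mathcal R$ is convex. By Step 1, with $M_0=\mu\mu^T$, every $Q\in\mathcal D_G^\eta$ gives an admissible tuple with $\mathcal F=\mathbb E_Q[\bar f]$ and $\mathcal R\le\eta$.

Conversely, take an admissible tuple and form $L$ as in Step 1. By (2.4), there is a random vector $\zeta$ with mean $\mu$ and second moment matrix $M-LL^T$. Put $Q_z=\mathcal N(z,LL^T)\in\mathcal G_G$. Then $\mathcal F$ and $\mathcal R$ are the averages over $\zeta$ of $\mathbb E_{Q_\zeta}[\bar f]$ and $R(Q_\zeta\|P)$. Up to additive constants, these two quantities equal $\phi(\zeta)$ and $\frac12\psi(\zeta)$, where

$$\phi(z)=z^TAz+b^Tz,\qquad\psi(z)=z^T\Sigma^{-1}z .$$

Let $r=\mathbb E\psi(\zeta)$, and let $z_*$ maximize $\phi$ on $\{\psi\le r\}$. If $r=0$, then $\zeta=z_*=0$. Otherwise (F4) gives $\phi\le\phi(z_*)+\lambda(\psi-r)$ everywhere, so $\mathbb E\phi(\zeta)\le\phi(z_*)$. In both cases

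$$\mathbb E_{Q_{z_*}}[\bar f]\ge\mathcal F,\qquad R(Q_{z_*}\|P)\le\mathcal R .$$

Thus both upper indices in (2.1) equal $I(\eta):=\sup\{\mathcal F:\mathcal R\le\eta\}$. This function is concave and nondecreasing. By (F2) it is finite and attained in $\mathcal G_G^\eta$.

**Step 4: Duality.** For $c\ge0$ let

$$\Lambda(c)=\sup_{Q\in\mathcal M_G}\{c\,\mathbb E_Q[\bar f]-R(Q\|P)\}=\sup_{\eta'\ge0}\{cI(\eta')-\eta'\},$$

where only laws of finite divergence are used. Clearly $I(\eta)\le(\Lambda(c)+\eta)/c$. Equality holds if $1/c$ is a supergradient of $I$ at $\eta$. If $0$ is a supergradient, equality is approached as $c\to\infty$. Hence $I(\eta)=\inf_{c>0}(\Lambda(c)+\eta)/c$.

Put $K_c=\Sigma^{-1}-2cA$. If $K_c\succ0$, the law $\gamma_c\propto e^{c\bar f}P$ is Gaussian with precision $K_c$, and

$$c\,\mathbb E_Q[\bar f]-R(Q\|P)=\log\mathbb E_P[e^{c\bar f}]-R(Q\|\gamma_c).$$

Part (a) then gives $\Lambda(c)=\log\mathbb E_P[e^{c\bar f}]-\delta_G(K_c)$. If $K_c$ has a negative eigenvalue, translations of $P$ give $\Lambda(c)=\infty$.

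At most one boundary value $c_0$ remains. Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $\Lambda(c)/c\le\Lambda(c_0)/c_0$ for $c<c_0$. So $c_0$ can be omitted from the infimum. This proves (2.2) for $I^+$. Replacing $f$ by $-f$ gives $I^-$. ∎

## 3. Non-Gaussian Worst Cases

For a baseline $P$ and a quadratic $f$, put $J(Q)=\mathbb E_Q[f]-R(Q\|P)$. We say that $(P,f)$ has a *gap* if $e^fP$ is proportional to a Gaussian $\gamma$ and

$$\sup_{\mathcal M_G}J>\sup_{\mathcal G_G}J .$$

Since $J=\text{const}-R(\cdot\|\gamma)$, a gap contradicts (d). It also contradicts (2.1), at $\eta=R(Q\|P)$, for any $Q$ with $J(Q)>\sup_{\mathcal G_G}J$.

Gaussian competitors may use vertices outside the configuration that violates (P1) or (P2). Both proofs below therefore bound $J$ on all of $\mathcal G_G$.

**Proposition 3.1.** *If (P1) fails, there is a gap with scalar vertices.*

*Proof.* **Step 1: The model.** There is a path $w-a\to m\to t$ in which $w,m$ are nonadjacent and $a,t$ are nonadjacent. Each inner vertex has an outgoing edge along the path. So in a fixed topological order, the last of the four vertices is an endpoint.

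Name the path $3-1-2-4$, with $4$ that endpoint. Then $2,3$ are nonadjacent, $1,4$ are nonadjacent, and $1$ is a parent of $2$ or of $3$.

The edges of the path point away from a single vertex. Hence a law belongs to $\mathcal M_G$ if $(X_3,X_1,X_2,X_4)$ is a Markov chain with a density and the other variables are standard Gaussians, independent of each other and of the chain.

For $\theta>0$ use the coordinates

$$W_2=\frac{X_2-X_1}\theta,\qquad W_3=\frac{X_1-X_3}\theta,\qquad W_v=X_v\quad(v\ne2,3).$$

Let $P_\theta\in\mathcal G_G$ be the law under which $W$ is standard Gaussian. Put $W_\pm=(W_2\pm W_3)/\sqrt2$ and

$$f=\alpha W_2W_3+W_4W_-,\qquad\alpha=\tfrac{15}{16}.$$

Then

$$W_2^2+W_3^2+W_4^2-2f=(1-\alpha)W_+^2+\alpha W_-^2+(W_4-W_-)^2\tag{3.1}$$

is positive definite. In the coordinates $W$, neither $\gamma$ nor $J$ depends on $\theta$.

**Step 2: Gaussian competitors.** We claim that $\limsup_{\theta\to0}\sup_{\mathcal G_G}J\le0$. Otherwise (F2) gives $Q_\theta\in\mathcal G_G$ whose laws of $W$ converge, along a sequence $\theta\to0$, to a Gaussian $Q$ with $J(Q)>0$.

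Among the vertices outside the path, let $T$ be those preceding the later of $2,3$, and let $T'\supset T$ be those preceding $4$. By (F1), under $Q_\theta$,

$$X_2\perp X_3\mid X_1,X_T,\qquad X_4\perp X_1\mid X_2,X_3,X_{T'} .$$

The pair $(X_2,X_3)$ carries the same information as $(W_1+\theta W_-/\sqrt2,\,W_+)$, and $W_-$ is a function of $X_1,X_2,X_3$. Put $Z=(W_1,W_T)$ and $Z'=(W_1,W_+,W_{T'})$. By (F2), under $Q$,

$$W_2\perp W_3\mid Z,\qquad W_4\perp W_-\mid Z' .$$

Define

$$y=\mathbb E_Q[(W_2,W_3,W_4)\mid Z],\qquad (u,v)=\mathbb E_Q[(W_-,W_4)\mid Z']-\mathbb E_Q[(W_-,W_4)\mid Z].$$

The two independence relations give $\mathbb E_Q[f]=\mathbb E_Q[f(y)]+\mathbb E_Q[uv]$. Apply (F3) to $(W_-,W_4)$ given $Z'$, and then, within the marginal of $Z'$, to $W_+$ given $Z$. This gives

$$R(Q\|\mathcal N(0,I))\ge\tfrac12\mathbb E_Q|y|^2+\tfrac12\mathbb E_Q[u^2+v^2].$$

By (3.1), $f(y)\le\frac12|y|^2$. Hence $J(Q)\le0$, a contradiction.

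**Step 3: A non-Gaussian competitor.** Let $W_1,\xi_2,\xi_3,\xi_4$ and the variables outside the path be independent standard Gaussians. Put $\Theta=W_1/\theta$ and

$$W_2=\xi_2+\epsilon\cos\Theta,\qquad W_3=\xi_3+\epsilon\cos\Theta,\qquad W_4=\xi_4-\frac{\epsilon}{\sqrt{2e}}\cos(\Theta+W_2).$$

Since $\Theta+W_2=X_2/\theta$, this law lies in $\mathcal M_G$.

As $\theta\to0$, $\Theta$ becomes uniform modulo $2\pi$. We also have

$$\mathbb E[\xi\cos(x+\xi)]=-e^{-1/2}\sin x,\qquad\xi\sim\mathcal N(0,1).\tag{3.2}$$

It follows that $\mathbb E[W_4W_-]=\frac{\epsilon}{2e}\mathbb E\sin(\Theta+\epsilon\cos\Theta)$. In the limit $\theta\to0$,

$$R=\frac{\epsilon^2}2+\frac{\epsilon^2}{8e}+O(\epsilon^3),\qquad\mathbb E[f]=\frac{\alpha\epsilon^2}2+\frac{\epsilon^2}{4e}+O(\epsilon^3).$$

So $J$ tends to $\big(\frac1{8e}-\frac1{32}\big)\epsilon^2+O(\epsilon^3)$, which is positive for small $\epsilon$. Fix such an $\epsilon$ and then take $\theta$ small. ∎

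Suppose now that (P2) fails. Then $a\to m\leftarrow a'$ with $a,a'$ nonadjacent. The vertex $m$ has a child $t$ not adjacent to $a$ and a child $t'$ not adjacent to $a'$. There are two cases.

- **Type I.** Some child of $m$, which we call $t$, is adjacent to neither $a$ nor $a'$. Let $H$ be the ordered set $(a,a',t)$.
- **Type II.** Otherwise $t\ne t'$, $a'\to t$ and $a\to t'$. By symmetry, assume there is no edge $t'\to t$. Let $H=(a,t,a',t')$.

**Proposition 3.2.** *If (P2) fails, there is a gap when the vertices of $H$ have a sufficiently large dimension $N$ and all other vertices, including $m$, are scalar.*

*Proof.* Take $P=\mathcal N(0,I)$, $\lambda=3/4$, and

$$f=\begin{cases}-\lambda\,(X_a^TX_{a'}+X_a^TX_t+X_{a'}^TX_t)&\text{(Type I)},\\ \ \ \ \lambda\,(X_a^TX_t+X_{a'}^TX_{t'})&\text{(Type II)}.\end{cases}$$

Write $|x_H|^2-2f=x_H^TKx_H$. The diagonal blocks of $K$ are identities, and $K\succeq\frac14I$. Call two vertices *partners* if their product appears in $f$.

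**Step 1: A rank bound for Gaussian competitors.** Let $Q\in\mathcal G_G$. Solving its linear structural equations at the vertices of $H$ gives $X_H=Y+BX_{V\setminus H}$, where $Y$ is a Gaussian network on the induced subgraph $G[H]$. The matrix $B$ has at most $n$ columns, so $\mathrm{Cov}(X_H)-\mathrm{Cov}(Y)$ has rank at most $2n$.

For partners $i<j$ in the order of $H$, we have $Y_i\perp Y_j\mid Y_{<i}$. In Type I this holds because $G[H]$ has no edges. In Type II its edges are among $a'\to t\to t'\leftarrow a$, which gives $Y_a\perp Y_t$ and $Y_{a'}\perp Y_{t'}\mid Y_a,Y_t$.

In a positive definite covariance matrix, consider the submatrix with rows $\{<i\}\cup\{j\}$ and columns $\{<i\}\cup\{i\}$. Its rank is the total dimension of $\{<i\}$ plus the rank of the partial covariance of $j,i$ given $\{<i\}$. Under $Q$, this partial covariance therefore has rank at most $2n$.

Let $\mathrm{Cov}(X_H)=LL^T$ be the block Cholesky factorization. The partial covariance equals $L_{ji}L_{ii}^T$, so $\operatorname{rank}L_{ji}\le2n$ for partners $i<j$.

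**Step 2: The Gaussian value is bounded.** Let $L_i$ be the block columns of $L$. Marginalizing to $H$ and dropping the nonpositive contribution of the mean gives

$$J(Q)\le\sum_{i\in H}\Big[\frac N2-\frac12\mathrm{tr}(L_i^TKL_i)+\log|\det L_{ii}|\Big].$$

Fix $i$. It has at most two partners. Choose an orthonormal basis of $\mathbb R^N$ in which all but at most $4n$ vectors are annihilated by $L_{ji}$ for every partner $j>i$. By Hadamard's inequality, the $i$-th bracket is at most the sum, over basis vectors $w$, of

$$\tfrac12-\tfrac12y^TKy+\log|y_i|,\qquad y=L_iw .$$

Each term is at most $\log2$, because $y^TKy\ge|y_i|^2/4$. For the annihilated vectors, $y$ vanishes at all partners of $i$. Then $y^TKy\ge|y_i|^2$, and the term is at most $0$. Consequently

$$\sup_{\mathcal G_G}J\le16\,n\log2\qquad\text{for every }N.$$

**Step 3: The non-Gaussian value grows linearly.** First take $N=1$. Keep the other CPDs standard Gaussian and, with independent standard noises, set

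$$\begin{aligned}&\text{I:}&&X_m=\xi_m+\rho\,\frac{X_a+X_{a'}}{\sqrt2},\qquad X_t=\xi_t-\sqrt2\lambda\rho X_m;\\ &\text{II:}&&X_m=\xi_m+\rho X_aX_{a'},\qquad X_t=\xi_t+\lambda\rho X_mX_{a'},\qquad X_{t'}=\xi_{t'}+\lambda\rho X_mX_a.\end{aligned}\tag{3.3}$$

In both cases $\mathbb E[f]=2\lambda^2\rho^2$ and $R\le\frac12\rho^2+\lambda^2\rho^2(1+3\rho^2)$. For $\rho=1/10$ we get $J\ge\kappa:=\rho^2(1-27\rho^2)/16>0$.

Take $N$ independent copies of this law on $H\cup\{m\}$. Let $\ell(x_H,z)$ be their joint density with respect to the standard Gaussian, where $z\in\mathbb R^N$ collects the copies of $X_m$. Choose a Borel map $\tau:\mathbb R\to\mathbb R^N$ that sends $\mathcal N(0,1)$ to $\mathcal N(0,I_N)$, and define

$$\frac{dQ}{dP}=\ell(x_H,\tau(x_m)).$$

Each factor of $\ell$ still defines a normalized CPD with the same parents, so $Q\in\mathcal M_G$. Under $Q$, the pair $(X_H,\tau(X_m))$ has the law of the $N$ copies. Hence $J(Q)\ge\kappa N$, which exceeds $16n\log2$ for large $N$. ∎

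*Proof of Theorem 2.1.* Section 2.2 shows that (a) implies (b) and (e). It also implies (c), because peelability passes to induced subgraphs.

To deduce (d) from (b), take $P=\mathcal N(0,I)$ and $f=\log(d\gamma/dP)$, so that $R(Q\|\gamma)=R(Q\|P)-\mathbb E_Q[f]$. By (b) and (F2), any $Q\in\mathcal M_G$ can be replaced by a member of $\mathcal G_G$ without increasing this quantity. The same replacement follows from (e), after centering $Q'$ at the mean of $\gamma$. The infimum over $\mathcal G_G$ is attained by (F2).

Propositions 3.1 and 3.2 show that (d) implies (a). Propositions 3.1 and A.1 show that (c) implies (a). ∎

**Corollary 3.3.** *Suppose the parents of each vertex are pairwise adjacent, as in a decomposable model. With scalar vertices, (2.1) holds for all $P,f,\eta$ if and only if the skeleton has no induced path on four vertices. The same criterion decides whether every Gaussian target has a Gaussian KL projection on $\mathcal M_G$. Among trees, exactly the stars qualify.*

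*Proof.* Condition (P2) is automatic. An induced four-vertex path with middle edge $a\to m$ must continue as $m\to t$, so it violates (P1). Conversely, a violation of (P1) gives the path in Proposition 3.1. Its endpoints are nonadjacent, since a chordless four-cycle has a vertex with nonadjacent parents. Now apply Theorem 2.2 and Proposition 3.1. ∎

## 4. Gaussian and Non-Parametric Stress Tests

Write $\mathcal I(\mathcal Q)=\sup_{Q\in\mathcal Q}|\mathbb E_Q[\bar f]|$ for the worst-case bias. Let $\Gamma(n,\eta)$ be the supremum of $\mathcal I(\mathcal D_G^\eta)/\mathcal I(\mathcal G_G^\eta)$ over all DAGs with $n$ scalar vertices, all $P\in\mathcal G_G$ and all nonconstant quadratic $f$.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $\eta>0$,*

$$c_1\Big(1+\sqrt{\frac n{1+\eta}}\Big)\le\Gamma(n,\eta)\le c_2\Big(1+\sqrt{\frac n{1+\eta}}\Big).$$

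*The lower bound holds already for rooted trees of depth at most two.*

*Proof.* **Step 1: Lower bound.** Since $\Gamma\ge1$, assume $n\ge3$ and put $k=\lfloor(n-1)/2\rfloor$. Take the tree with edges $0\to j\to j'$ for $1\le j\le k$, with one more leaf at the root if $n$ is even. Let $W_j=(X_j-X_0)/\theta$ for $1\le j\le k$, and $W_v=X_v$ otherwise. Let $W$ be standard Gaussian under $P_\theta$, and take $f=\sum_jW_jW_{j'}$.

Every network on this tree has $W_{j'}\perp W_j\mid W_0+\theta W_j$. By (F2), every limit $Q$ of members of $\mathcal G_G^\eta$ as $\theta\to0$ has $W_{j'}\perp W_j\mid W_0$. By (F3),

$$|\mathbb E_Q[f]|\le\tfrac12\sum_j\mathbb E_Q\big[\mathbb E_Q[W_j\mid W_0]^2+\mathbb E_Q[W_{j'}\mid W_0]^2\big]\le\eta .$$

Hence $\limsup_{\theta\to0}\mathcal I(\mathcal G_G^\eta)\le\eta$.

Now put $\epsilon=\min\{1,\sqrt{\eta/2}\}$. Multiply the density of $X_0$ by $1+\epsilon\sin(x_0/\theta)$, set

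$$X_{j'}\mid X_j\sim\mathcal N\big(-\sqrt{\eta/k}\,\cos(X_j/\theta),\,1\big),$$

and keep the other CPDs. The root costs at most $\epsilon^2\le\eta/2$ in divergence, and the leaves together cost at most $\eta/2$. By (3.2),

$$\mathbb E_Q[f]=\sqrt{k\eta/e}\ \mathbb E_Q\sin(X_0/\theta)=\frac{\epsilon\sqrt{k\eta}}{2\sqrt e}\big(1-e^{-2/\theta^2}\big).\tag{4.1}$$

Letting $\theta\to0$ gives $\Gamma\ge\frac1{2\sqrt e}\sqrt{k/\max\{\eta,2\}}$.

**Step 2: Upper bound for $\eta\ge1$.** Number the vertices topologically. Let $W$ be the standardized innovations of $P$, and write $\bar f=W^TAW-\mathrm{tr}A+b^TW$. Put $g=\mathcal I(\mathcal G_G^\eta)$. Translating $W$ by $\pm\mu$ with $|\mu|^2=2\eta$ shows that

$$2\eta\|A\|\le g,\qquad\sqrt{2\eta}\,|b|\le g .$$

By (F3), the linear term contributes at most $g$ under any $Q\in\mathcal D_G^\eta$.

For a square matrix $B$ and $0<2c\|B\|<1$, the Gaussian chaos bound [5, Chapter 2] is

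$$\log\mathbb E_P\,e^{c(W^TBW-\mathrm{tr}B)}\le\frac{c^2\|B\|_F^2}{1-2c\|B\|}.$$

Combine it with the Gibbs inequality $\mathbb E_Q[\varphi]\le\log\mathbb E_P[e^\varphi]+R(Q\|P)$ and optimize over $c$. For $R(Q\|P)\le\eta$ this gives

$$|\mathbb E_Q[W^TBW]-\mathrm{tr}B|\le2\sqrt\eta\,\|B\|_F+2\eta\|B\|.\tag{4.2}$$

Taking $B=A$ yields $\mathcal I(\mathcal D_G^\eta)\le(2+\sqrt{n/\eta})\,g$.

**Step 3: Upper bound for $\eta\le1$.** Let $V_j\subset\mathrm{span}(e_1,\dots,e_{j-1})$ be the subspace such that $X_{\pi_j}$ and the projection of $W$ on $V_j$ determine each other. Split the part of row $j$ of $A$ left of the diagonal into a component in $V_j$ and a component $a_j\perp V_j$. Then

$$W^TAW=W^TBW+f_\perp,\qquad f_\perp=2\sum_jW_j\,a_j^TW,$$

where $B$ is lower triangular and its row $j$ lies in $V_j+\mathbb Re_j$.

Let $Q\in\mathcal D_G^\eta$ and $u_j=\mathbb E_Q[W_j\mid X_{\pi_j}]=\mathbb E_Q[W_j\mid W_{<j}]$. By (F3),

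$$\sum_j\mathbb E_Q[u_j^2]\le2\eta,\qquad\mathbb E_Q\big[\mathbb E_Q[a_j^TW\mid X_{\pi_j}]^2\big]\le2\eta|a_j|^2 .$$

By (F1), $W_j$ and $a_j^TW$ are independent given $X_{\pi_j}$. Cauchy–Schwarz now gives

$$|\mathbb E_Q[f_\perp]|\le4\eta\Big(\sum_j|a_j|^2\Big)^{1/2}\le2\sqrt2\,\eta\|A\|_F\le\sqrt{2n}\,g.\tag{4.3}$$

It remains to bound $B$, which we may assume is nonzero. Put $\epsilon=\sqrt\eta/10$ and $\tau=\epsilon/\|B\|_F$. Let $Q'\in\mathcal G_G$ be the law under which $(I-\tau B)W$ is standard Gaussian. The Neumann series gives

$$C:=\mathrm{Cov}_{Q'}(W)=I+\tau(B+B^T)+\mathcal E,\qquad\|\mathcal E\|_F\le4\epsilon^2 .$$

Thus $\|C-I\|_F\le2.4\,\epsilon<\frac12$, and $R(Q'\|P)\le\frac12\|C-I\|_F^2\le\eta$. Since $B$ is triangular, $\mathrm{tr}(B^2)\ge0$. Hence

$$\mathrm{tr}\big(B(C-I)\big)\ge(\epsilon-4\epsilon^2)\|B\|_F\ge\tfrac1{20}\sqrt\eta\,\|B\|_F .$$

The left side equals $\mathbb E_{Q'}[\bar f]-\mathbb E_{Q'}[f_\perp]$, which is at most $(1+\sqrt{2n})g$ by (4.3). Inserting this bound on $\|B\|_F$ in (4.2), and adding (4.3) and the linear term, gives $\mathcal I(\mathcal D_G^\eta)\le81(1+\sqrt{2n})\,g$. ∎

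**Remark 4.2.** In the tree example, (4.2) bounds the index over the full KL ball by $\sqrt{2k\eta}+\eta$. For $2\le\eta\le k$ and $\theta\le1$, the value (4.1) is within an absolute factor of this bound. Knowing the graph then improves the guarantee of [3] by at most a constant factor, although the Gaussian analysis for small $\theta$ suggests a factor $\sqrt{k/\eta}$.

## 5. Model Sensitivity Indices and Correctability

For $S\subset V$, let $\mathcal D_{G,S}^\eta$ consist of the $Q\in\mathcal D_G^\eta$ whose CPDs outside $S$ are those of $P$. Let $\mathcal G_{G,S}^\eta$ be its Gaussian part.

**Theorem 5.1.**

(a) **Transitive graphs.** *If $G$ is transitive, then $I^\pm(f,P;\mathcal D^\eta_{G,S})=I^\pm(f,P;\mathcal G^\eta_{G,S})$ for all dimensions, all $S$, all $P\in\mathcal G_G$, all quadratic $f$ and all $\eta>0$.*

(b) **Other graphs.** *Otherwise there are a two-element set $S$, baselines $P_\theta$ with scalar vertices, and quadratic QoIs $f_\theta$ such that, for every $\eta>0$,*

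$$\lim_{\theta\to0}\mathcal I(\mathcal G^\eta_{G,S})=0,\qquad\liminf_{\theta\to0}\mathcal I(\mathcal D^\eta_{G,S})>0 .$$

*Proof.* (a) In a transitive DAG, $\pi_v$ is the set of all ancestors of $v$. So $X_{\pi_v}$ and the innovations of $P$ at $\pi_v$ determine each other. Passing to innovations, we may assume $P=\mathcal N(0,I)$. Every topological order is a peeling order.

Apply Steps 1 and 3 of Section 2.2 to $Q\in\mathcal D_{G,S}^\eta$. For $v\notin S$, the variable $X_v$ is standard Gaussian and independent of $X_{<v}$. Hence $\mu_v=0$, $(M_v)_{vv}=I$, and $(\Delta_s)_v=0$ for $s\ne v$. Block row $v$ of $L$ is therefore that of the identity, and $\zeta_v=0$. Apply (F4) in the space of vectors supported on $S$. The resulting law $Q_{z_*}$ lies in $\mathcal G_{G,S}^\eta$ and does at least as well as $Q$.

(b) Take $a\to m\to t$ with $a,t$ nonadjacent, and let $S=\{a,t\}$. Put $W_m=(X_m-X_a)/\theta$ and $W_v=X_v$ otherwise. Let $W$ be standard Gaussian under $P_\theta$, and take $f_\theta=W_mW_t$. The construction leading to (4.1), with $k=1$, gives the lower bound.

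Under every $Q\in\mathcal G_{G,S}^\eta$, the variable $W_m$ is centered and independent of $(W_v)_{v\ne m,t}$. Also, by (F1),

$$W_t\perp W_m\mid W_a+\theta W_m,\ W_{\pi_t\setminus\{m\}} .$$

Since $a\notin\pi_t$, (F2) applies. Every limit as $\theta\to0$ has $W_t\perp W_m\mid W_a,W_{\pi_t\setminus\{m\}}$, and hence $\mathbb E[W_mW_t]=0$. ∎

**Remark 5.2.** In part (b), the fixed-parent sensitivity indices of [3] vanish at every vertex except $t$. At $t$ they are at most $\theta\sqrt{2\eta}$ in absolute value, because $\mathbb E_P[W_m\mid X_m]$ has $L^2$ norm at most $\theta$. For small $\theta$, the model therefore passes every single-component test with fixed parents and the joint Gaussian test on $S$. Its worst-case bias nevertheless stays bounded away from zero.

## 6. A Four-Variable Markov Chain

Proposition 3.1 uses nearly collinear variables. The following example shows that they are not needed. Let $\gamma$ be the centered Gaussian with precision matrix

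$$K=\begin{pmatrix}2&-\rho&1&-2\rho\\-\rho&1&-\rho&1\\1&-\rho&1&-\rho\\-2\rho&1&-\rho&2\end{pmatrix},\qquad\rho=\frac23 .$$

It is positive definite, since $x^TKx=q_0(x_2+x_4,x_1+x_3)+q_0(x_1,x_4)$ with $q_0(x,y)=x^2+y^2-2\rho xy$.

**Proposition 6.1.** *Some Markov chain $X_1\to X_2\to X_3\to X_4$ has strictly smaller divergence $R(\cdot\|\gamma)$ than every Gaussian Markov chain in this order.*

*Proof.* Fix the regression functions $a(X_2)=\mathbb E[X_1\mid X_2]$ and $b(X_3)=\mathbb E[X_4\mid X_3]$. Given $(X_2,X_3)$, the two residuals are centered and independent. The divergence therefore splits into one term for each residual and one for the law of $(X_2,X_3)$.

The residual terms are minimized by $\mathcal N(0,\frac12)$. By the Gibbs variational principle, the least divergence for the given $a,b$ is a constant minus $\log Z(a,b)$, where

$$Z(a,b)=\iint e^{-z^TKz/2}\,dx\,dy,\qquad z=(a(x),x,y,b(y)).$$

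An optimal Gaussian chain is centered, so it has $a=sx$ and $b=ty$. A $2\times2$ determinant gives

$$\Big(\frac{2\pi}{Z}\Big)^2=1-\rho^2+(s-t)^2+4(1-\rho^2)s^2t^2 .$$

Thus the best Gaussian value is $Z(0,0)$.

Now let $(x,y)$ have density proportional to $e^{-q_0/2}$. Then

$$\frac{Z(a,b)}{Z(0,0)}=\mathbb E\exp\big(-\ell-a^2-b^2+2\rho ab\big),\qquad\ell=a(x)(y-\rho x)+b(y)(x-\rho y).$$

Take $a=b=\epsilon\psi$ with $\psi(x)=((1-\rho^2)x^2-1)/\sqrt2$. Gaussian moments give

$$\mathbb E[\ell]=0,\qquad\mathbb E[a^2]=\mathbb E[b^2]=\epsilon^2,\qquad\mathbb E[ab]=\rho^2\epsilon^2,\qquad\tfrac12\mathbb E[\ell^2]=(1+2\rho-3\rho^3)\epsilon^2 .$$

We may expand under the integral because $z^TKz\ge\lambda_{\min}(K)(x^2+y^2)$. The result is

$$\frac{Z(a,b)}{Z(0,0)}=1+(2\rho-\rho^3-1)\epsilon^2+O(\epsilon^3)=1+\frac{\epsilon^2}{27}+O(\epsilon^3),$$

which exceeds $1$ for small $\epsilon\ne0$. ∎

## 7. Conclusions

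For quadratic QoIs, the graph determines whether Gaussian stress tests are always exact. On peelable graphs, formula (2.2) is a tight guarantee against all non-parametric alternatives with the same graph. On other graphs, a perturbation of one CPD can pass information to later vertices in a way that no Gaussian perturbation can, and the resulting bias can be much larger.

Two questions remain open here. For a graph that satisfies (P1) but not (P2), our counterexamples use vector-valued vertices or an induced subgraph. We do not decide when a gap exists on the full graph with scalar vertices only. We also do not have an exact formula for the index on non-peelable graphs.

## Appendix A. Scalar Counterexamples When (P2) Fails

**Proposition A.1.** *If (P2) fails, then (2.1) fails with scalar vertices on the subgraph induced by $H\cup\{m\}$, for suitable $P$, $f$ and small $\eta$.*

*Proof.* Use coordinates in which $P$ is standard Gaussian. If $Q=\mathcal N(\mu,I+\mathcal E)$ has $R(Q\|P)\le\eta$, then $\|\mathcal E\|_F=O(\sqrt\eta)$ and

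$$\tfrac12|\mu|^2+\tfrac14\|\mathcal E\|_F^2\le\eta+O(\eta^{3/2}).\tag{A.1}$$

**Type II.** Take $P=\mathcal N(0,I)$ and $f=X_aX_t+X_{a'}X_{t'}$. A Gaussian network has $\mathcal E_{aa'}=0$. Regressing $X_t$ and $X_{t'}$ on their parents gives

$$\mathcal E_{at}+\mathcal E_{a't'}\le|\mathcal E_{am}\mathcal E_{mt}|+|\mathcal E_{a'm}\mathcal E_{mt'}|+|\mathcal E_{a't}\mathcal E_{tt'}|+O(\eta^{3/2}).$$

The six entries on the right belong to distinct pairs of vertices, and $f(\mu)\le\frac12|\mu|^2$. By (A.1), the Gaussian index is at most $(1+o(1))\eta$. The law (3.3) has $\mathbb E[f]=\frac32\rho^2$ and $R=\frac{17}{16}\rho^2+O(\rho^4)$, so it does better as $\rho\to0$.

**Type I.** Put $Y_\pm=(X_a\pm X_{a'})/\sqrt2$. Under $P$, let $X_a,X_{a'},\xi,X_t$ be independent standard Gaussians and $X_m=(Y_++\xi)/\sqrt2$. Put $U=\sqrt2\,Y_+-X_m$. Then $W=(U,X_m,Y_-,X_t)$ is standard Gaussian under $P$. Number these coordinates $1,\dots,4$, and take $f=X_tU-\frac12X_aX_{a'}$. The form

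$$|W|^2-2f=(X_t-U)^2+X_m^2+\tfrac12Y_-^2+\tfrac12Y_+^2$$

is positive definite. Hence $f(\mu)\le\frac\kappa2|\mu|^2$ for some $\kappa<1$.

For a Gaussian network, $X_t\perp U\mid X_m$ gives $\mathcal E_{14}=\mathcal E_{12}\mathcal E_{24}+O(\eta^{3/2})$. Independence of $X_a$ and $X_{a'}$ gives $\mathrm{Var}\,Y_+=\mathrm{Var}\,Y_-$, that is,

$$\mathcal E_{12}=\mathcal E_{33}-\tfrac12(\mathcal E_{11}+\mathcal E_{22}).$$

By Cauchy–Schwarz, $\sum_i\mathcal E_{ii}^2\ge\frac23\mathcal E_{12}^2$. Therefore

$$\tfrac14\|\mathcal E\|_F^2\ge\tfrac23\mathcal E_{12}^2+\tfrac12\mathcal E_{24}^2\ge\tfrac2{\sqrt3}|\mathcal E_{12}\mathcal E_{24}| .$$

Since $\mathbb E_Q[f]=f(\mu)+\mathcal E_{14}$, the Gaussian index is at most $(\max\{\kappa,\sqrt3/2\}+o(1))\eta$.

It remains to find networks with small divergence and $\mathbb E[f]/R$ close to $1$. Let $U_k$ be $U$ truncated to $[-k,k]$, and put

$$g=\sqrt2\cos(\omega X_m),\qquad r=U_kg-\mathbb E_P[U_kg\mid X_a,X_{a'}].$$

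Multiply the CPD of $X_m$ by $1+\rho r$, and let $X_t\mid X_m\sim\mathcal N(\rho g,1)$. For small $\rho$ this is a network on the same graph, with

$$\mathbb E[f]=\rho^2\,\mathbb E_P[gUr],\qquad R=\tfrac12\rho^2\,\mathbb E_P[r^2+g^2]+O(\rho^3).$$

As $\omega\to\infty$, we have $\mathbb E_P[g^2]\to1$. The conditional expectation in $r$ stays bounded and tends to $0$ by the Riemann–Lebesgue lemma. Since $U$ and $X_m$ are independent under $P$,

$$\lim_{\omega\to\infty}\lim_{\rho\to0}\frac{\mathbb E[f]}R=\frac{2\,\mathbb E_P[UU_k]}{1+\mathbb E_P[U_k^2]} .$$

The right side tends to $1$ as $k\to\infty$. ∎
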